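# Global Training of Non-Convex Gaussian Kernel Machines in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global training of Gaussian kernel machines whose loss is a sum of Lipschitz, possibly non-convex, functions of single predictions. Examples are the robust (ramp loss) SVM and the semi-supervised SVM (S³VM) without a balance constraint. In every fixed dimension $d$ we give a deterministic approximation scheme for arbitrary data and arbitrary bandwidth. For the robust SVM with $N$ samples and polynomially bounded penalty, it finds a $(1+\varepsilon)$-optimal classifier in time $\exp(O(\varepsilon^{1-d}\log^{2d+1}(N/\varepsilon)))$ times a polynomial. For S³VM it reaches additive error $\varepsilon$ in the normalized objective within the same time. The main tool is an inequality showing that two kernel expansions can be patched together along a random grid at almost no expected cost in norm. We also prove three lower bounds. Under the Exponential Time Hypothesis, the power $d-1$ of $1/\varepsilon$ is optimal for S³VM when $d\ge2$, and for the robust SVM the power of the logarithm must grow linearly with $d$. Finally, S³VM is NP-hard to approximate within a factor $N^{1/3-\delta}$ in the plane, for every $\delta>0$.

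## 1 Introduction

Several useful variants of the support vector machine give up convexity. S³VM optimizes over the labels of unlabeled samples (Bennett and Demiriz 1999; Joachims 1999). The robust SVM caps the loss of each sample to limit the influence of outliers (Xu, Crammer, and Schuurmans 2006). Both are usually trained by local methods, although global minimizers can generalize far better than local ones (Chapelle, Sindhwani, and Keerthi 2008). Exact solvers rely on branching and have no subexponential time guarantee (Piccialli, Schwiddessen, and Sudoso 2023).

Zhou, Kang, and Spanos (2017) set the goal of approaching the global optimum efficiently, at an accuracy chosen by the user. Their Parametric Dual Maximization (PDM) alternates a local solver with a sampled test of global optimality. With Gaussian kernels it performs well, notably on planar data sets with up to $10^5$ points. However, its analysis does not bound the optimality gap in terms of the work done.

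Known guarantees have exponential cost in the regime of interest. Dimension-free algorithms are exponential in the squared norm of the predictor, or in the squared inverse margin (Karnin et al. 2012; Zhang et al. 2015). In high dimension this is essentially unavoidable (Diakonikolas, Kane, and Manurangsi 2019). In low dimension one can enumerate a cover of the Gaussian function class, but its size is exponential in $(\text{diameter}/\text{bandwidth})^d$ (van der Vaart and van Zanten 2009). Both routes fail when the bandwidth is small and the regularization is weak.

In this work we reach the goal above in fixed dimension, with quasi-polynomial dependence on the regularization and no restriction on the bandwidth. Our contributions are as follows.

1. We prove a patching inequality for the Gaussian kernel norm. It yields a checkable condition for approximate global optimality.
2. We turn this condition into an algorithm for pointwise Lipschitz losses. Its error is multiplicative for the robust SVM and additive for S³VM. For fixed additive error it runs in polynomial time if the loss weight in each bandwidth-sized cell is bounded.
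3. Under standard complexity assumptions, we show that the power $d-1$ of $1/\varepsilon$, a power of the logarithm linear in $d$, and the additive term for S³VM are all necessary.

Cutting along a shifted grid is the technique of Hochbaum and Maass (1985) and Baker (1994). Jung, Kohli, and Shah (2009) used random local updates for graphical models. Those arguments need an objective made of local terms of controlled size. A kernel expansion can instead have large coefficients that nearly cancel, and the Gaussian function space contains no nonzero compactly supported function. Our inequality overcomes this, in the spirit of the IMS localization formula (Simon 1983). Localized SVMs (Meister and Steinwart 2016) also partition the input space, but they change the objective and use a convex loss.

Section 2 defines the problem. Section 3 localizes the objective, and Section 4 gives the optimality condition and the algorithm. Section 5 states the lower bounds. All proofs are in the appendix.

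## 2 A Class of Non-Convex Kernel Machines

After rescaling the samples $x_1,\dots,x_N\in\mathbb R^d$, we may take the bandwidth to be one. Let $\mathcal H$ be the Hilbert space of the kernel $K(x,x')=e^{-|x-x'|^2/2}$, and write $K_x=K(x,\cdot)$. We consider

$$\mathrm{OPT}=\min_{f\in\mathcal H,\ |b|\le B}\ \mathcal P(f,b),\qquad \mathcal P(f,b)=\frac12\|f\|^2+\sum_{i=1}^N c_i\,\ell_i(f(x_i)+b).\tag{1}$$

The weights $c_i$ are positive. Each loss $\ell_i:\mathbb R\to[0,\infty)$ is 1-Lipschitz, satisfies $\ell_i(0)\le1$, and can be evaluated to any number of digits in polynomial time. Throughout, $d$ is fixed and hidden constants may depend on it. The symbol poly denotes a polynomial in the input length and any listed arguments.

**Definition 1 (Barrier).** A number $\kappa_i\ge0$ is a barrier for $\ell_i$ if
$$\ell_i(t)\le\max\{\ell_i(t_1),\ell_i(t_2)\}+\kappa_i\quad\text{whenever } t_1\le t\le t_2.$$
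We fix such numbers and put $\Gamma=\sum_ic_i\kappa_i$.

**Definition 2 (Local Weight).** For $z\in\mathbb Z^d$, let $w_z$ be the total weight of the samples in the cell $z+[-\frac12,\frac12)^d$. Put $W=\sum_ic_i$ and $\rho=\max\{1,\max_zw_z\}$.

The normalized objective $\mathcal P/W$ is the average loss plus $\lambda\|f\|^2$, with $\lambda=1/(2W)$. Thus $\rho\le\max\{1,1/(2\lambda)\}$ at every bandwidth.

**Example 1.** In S³VM, a labeled sample has the hinge loss $(1-y_it)_+$, with $\kappa_i=0$. An unlabeled sample has the loss $\min_{y=\pm1}(1-yt)_+=(1-|t|)_+$, with $\kappa_i=1$. Usually the two kinds have weights $C_1$ and $C_2$.

**Example 2.** In the robust SVM, every sample has weight $C$ and loss $\min\{1,(1-y_it)_+\}$. Here $\Gamma=0$, as for all quasi-convex losses.

In both examples the bias $b$ is unrestricted. Problem (1) does not cover terms that couple different samples, such as latent bags or balance constraints.

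## 3 Localizing the Objective

**The Dual Box.** The box constraints of the SVM dual remain useful for every loss in our class. Let
$$\mathcal Z=\Big\{\sum_i\alpha_iK_{x_i}:\ |\alpha_i|\le c_i\Big\},\qquad \mathrm{OPT}_b=\inf_f\mathcal P(f,b).$$

**Lemma 1.** *Every $g\in\mathcal Z$ satisfies $\|g\|^2=O(\rho W)$ and $\sup|g|=O(\rho)$. If $g$ is the projection of $f\in\mathcal H$ onto $\mathcal Z$, then $\mathcal P(g,b)\le\mathcal P(f,b)$ for all $b$. In particular, $\mathrm{OPT}_b$ is attained in $\mathcal Z$.*

**Remark.** In Examples 1 and 2, reducing a larger $|b|$ to $1+\sup|f|$ increases no loss. Both are therefore instances of (1) with $B=O(\rho)$.

**Random Patching.** Fix $\varepsilon\in(0,\frac12]$ and an integer $n\ge4$, and set $X=\lceil12dn/\varepsilon\rceil$. The letter $\eta$ stands for any nonnegative quantity that is $O(e^{-cn})$, where $c>0$ depends only on $d$. Its value may change from line to line.

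For a shift $t\in[0,X)^d$, define
$$\operatorname{dep}_t(x)=\min_{1\le j\le d}\operatorname{dist}(x^{(j)}-t^{(j)},X\mathbb Z),\qquad \chi_t(x)=\Pr\big[\operatorname{dep}_t(x+\sqrt n\,G)\ge2n\big].$$
Here superscripts denote coordinates and $G$ is a standard Gaussian vector. Thus $\chi_t$ is close to zero on the walls of a grid of side $X$, and close to one away from them. Let $\theta$ be the volume fraction of $\{\operatorname{dep}_t\ge2n\}$.

**Lemma 2 (Patching Inequality).** *For $f,f^*\in\mathcal Z$ and a uniformly random shift $t$,*
$$\mathbb E_t\big\|(1-\chi_t)f+\chi_tf^*\big\|^2\le(1-\theta)\|f\|^2+\theta\|f^*\|^2+\eta\rho W.$$

**Remark.** Walls of width logarithmic in $\rho$ make the last term negligible. This is the source of the polylogarithmic exponent in our running time.

**Finite Local Dictionaries.** For each $z$, the functions
$$e_{z,k}(x)=\frac{(x-z)^k}{\sqrt{k!}}\,e^{-|x-z|^2/2},\qquad k\in\mathbb N^d,$$
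form an orthonormal basis of $\mathcal H$ (Steinwart, Hush, and Scovel 2006). We truncate this basis cell by cell, as in the fast Gauss transform (Greengard and Strain 1991). Put
$$\|g\|_z^2=\sum_k2^{|k|}\langle g,e_{z,k}\rangle^2,$$
and let $A_0$ be a sufficiently large constant depending on $d$.

**Definition 3 (Block Update).** Let $t\in\{0,\dots,X-1\}^d$. A lattice point $z$ is *free* if $\operatorname{dep}_t(z)\ge n$. A block update with shift $t$ is a sum $v=\sum_{z\text{ free}}v_z$ in which
$$v_z=w_z\sum_{|k|\le n}a_{z,k}\,e_{z,k},\qquad a_{z,k}\in2^{-n}\mathbb Z,\qquad \|v_z\|_z\le A_0w_z.$$

**Lemma 3.** *Let $f,f^*\in\mathcal Z$ and $t\in[0,X)^d$. Then $\|\chi_t(f^*-f)\|^2=O(\rho W)$, and some block update $v$ with shift $\lfloor t\rfloor$ satisfies $\|v-\chi_t(f^*-f)\|^2\le\eta\rho W$.*

## 4 An Approximate Optimality Condition and the Algorithm

**The Optimality Condition.** Let $\Delta(f,b)$ be the minimum of $\mathcal P(f+v,b)$ over all block updates $v$, with all shifts allowed.

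**Theorem 1.** *For every $f\in\mathcal Z$ and every $b$,*
$$\mathrm{OPT}_b\le\Delta(f,b)\le\mathrm{OPT}_b+\frac\varepsilon2\big(\mathcal P(f,b)+\Gamma\big)+\eta\rho W.$$

**Remark.** If no block update improves $f$, then $f$ is nearly globally optimal for that bias. If $f$ is far from optimal, one update removes most of the gap. The condition can be checked because the blocks decouple.

**Proposition 1.** *For $f\in\mathcal Z$, a block update with $\mathcal P(f+v,b)\le\Delta(f,b)+\eta\rho W$ can be found in time $\mathrm{poly}(1/\varepsilon)\cdot\exp(O(\varepsilon^{1-d}n^{2d+1}))$.*

**The Algorithm.** Like PDM, the procedure alternates an improvement step with a box-constrained quadratic program. Below, $A$ is a large constant depending on $d$.

> **Algorithm 1: Block Improvement**
>
> **Input:** an instance of (1) and tolerances $0<\tau\le\varepsilon\le\frac12$.
>
> 1. Set $n=\lceil A\log(\rho/\tau)\rceil$.
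> 2. For each $b$ in a $\tau/4$-net of $[-B,B]$, start from $f=0$ and repeat $\lceil\log_2(4(1+B)/\tau)\rceil$ times:
>    - Compute a block update $v$ by Proposition 1.
>    - Replace $f$ by a point of $\mathcal Z$ within distance $2^{-n}\sqrt{\rho W}$ of the projection of $f+v$ onto $\mathcal Z$.
> 3. Return the best final pair $(f,b)$.

**Theorem 2.** *In fixed dimension $d$, Algorithm 1 returns $(f,b)$ with*
$$\mathcal P(f,b)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon\Gamma+\tau W$$
*in deterministic time $\mathrm{poly}(B)\cdot\exp\big(O(\varepsilon^{1-d}\log^{2d+1}(\rho/\tau))\big)$.*

**Corollary 1.** *Fix $d$. For every bandwidth and every $\varepsilon\in(0,\frac12]$:*

1. *The robust SVM can be solved within a factor $1+\varepsilon$ in time*
$$\mathrm{poly}\cdot\exp\big(O(\varepsilon^{1-d}\log^{2d+1}(N(1+C)/\varepsilon))\big).$$
2. *S³VM can be solved with additive error $\varepsilon W$ in time*
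$$\mathrm{poly}\cdot\exp\big(O(\varepsilon^{1-d}\log^{2d+1}(\rho/\varepsilon))\big).$$

**Remark.** For fixed $\varepsilon$, the second bound is quasi-polynomial in $1/\lambda$. It is polynomial whenever $\log\rho=O((\log N)^{1/(2d+1)})$.

## 5 Lower Bounds

The following results concern deterministic algorithms for Examples 1 and 2, with the Gaussian kernel and a free bias. The Exponential Time Hypothesis (ETH) states that 3-SAT on $m$ variables requires time $2^{\Omega(m)}$.

**Dependence on the Accuracy.** The power of $1/\varepsilon$ in Corollary 1(2) is optimal.

**Theorem 3.** *Assume ETH, and fix $d\ge2$ and $\delta>0$. No algorithm solves S³VM in $\mathbb R^d$ with additive error $\varepsilon W$ in time $\mathrm{poly}\cdot\exp(O(\varepsilon^{1-d+\delta}))$. This holds even when $C_1=C_2$ and $\rho=O(1)$.*

**Dependence on the Weights.** The quasi-polynomial bound in Corollary 1(1) cannot be made polynomial in general.

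**Theorem 4.** *Assume ETH. There is $\varepsilon_0>0$ such that, for every fixed $d\ge40$, no algorithm solves the robust SVM in $\mathbb R^d$ with $C=1$ within a factor $1+\varepsilon_0$ in time $\mathrm{poly}\cdot\exp(O((\log N)^{d/20-1}))$.*

**The Barrier Term.** The term $\varepsilon\Gamma$ cannot be removed from Theorem 2 unless NP has quasi-polynomial algorithms.

**Theorem 5.** *For every $\delta>0$, it is NP-hard to approximate S³VM in the plane, with $C_1=C_2=1$, within a factor $N^{1/3-\delta}$.*

## 6 Conclusion

In fixed dimension, Gaussian kernel machines with pointwise Lipschitz losses can be trained to a prescribed accuracy at any bandwidth, in time quasi-polynomial in the regularization. The two standard models behave differently. The robust SVM has a multiplicative approximation scheme, while for S³VM even a small polynomial factor is NP-hard in the plane. These are worst-case results with large constants, and we make no claim about practical speed. Two questions remain open: the exact power of the logarithm, and whether the additive scheme for S³VM can be made polynomial for all polynomially bounded weights.

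## Appendix A: Proofs for Sections 3 and 4

Write $S=\sqrt{\rho W}$. Summing over cells shows that, for each constant $a>0$,
$$\sup_x\sum_jc_je^{-a|x-x_j|^2}=O(\rho).\tag{2}$$

**Proof of Lemma 1.** The two bounds follow from (2). By the reproducing property, every $e\in\mathcal H$ satisfies
$$\sum_ic_i|e(x_i)|=\max_{g'\in\mathcal Z}\langle g',e\rangle=O(S\|e\|).\tag{3}$$
If $g$ is the projection of $f$ and $e=f-g$, this maximum is attained at $g'=g$. Replacing $f$ by $g$ therefore raises the loss by at most $\langle g,e\rangle$. It lowers the regularizer by $\langle g,e\rangle+\frac12\|e\|^2$. Attainment follows because $\mathcal Z$ is compact. ∎

Equation (3) also gives a perturbation bound:
$$\|f\|=O(S),\quad \|e\|\le\eta S\quad\Longrightarrow\quad|\mathcal P(f+e,b)-\mathcal P(f,b)|\le\eta S^2.\tag{4}$$

**Complex Form of the Norm.** Expansion in the basis $e_{z,k}$ extends each $g\in\mathcal H$ to an entire function. Write $g(z+\zeta)=F(\zeta)e^{-\zeta\cdot\zeta/2}$ for $\zeta\in\mathbb C^d$. Monomials are orthogonal under radial Gaussian weights, so
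$$\|g\|^2=\pi^{-d}\int_{\mathbb C^d}|F|^2e^{-|\zeta|^2}=\pi^{-d}\iint|g(x+\mathrm iy)|^2e^{-2|y|^2}\,dx\,dy,\tag{5}$$
$$\|g\|_z^2=(2\pi)^{-d}\int_{\mathbb C^d}|F|^2e^{-|\zeta|^2/2}.\tag{6}$$
Conversely, an entire function that is real on $\mathbb R^d$ belongs to $\mathcal H$ if (5) is finite.

Cauchy–Schwarz applied to the Taylor series gives $|F(\zeta)|\le\|g\|_ze^{|\zeta|^2/4}$. Hence
$$|g(x+\mathrm iy)|\,e^{-|y|^2}\le\|g\|_z\,e^{-(|x-z|^2+|y|^2)/4}.\tag{7}$$
Inserting this in the polarized form of (5) yields
$$|\langle g,g'\rangle|=O\big(\|g\|_z\|g'\|_{z'}\,e^{-|z-z'|^2/8}\big).\tag{8}$$
Finally, $\chi_t$ is an indicator convolved with a Gaussian density of variance $n$. It is therefore entire, and
$$|\chi_t(x+\mathrm iy)|\le e^{|y|^2/(2n)}\chi_t(x).\tag{9}$$

**Proof of Lemma 2.** Let $u=f^*-f=\sum_i\beta_iK_{x_i}$, where $|\beta_i|\le2c_i$. Let $a_\omega$, for $\omega\in(2\pi/X)\mathbb Z^d$, be the Fourier coefficients of the indicator of $\{\operatorname{dep}_0\ge2n\}$. Then $\sum|a_\omega|^2=\theta$, $|a_\omega|=|a_{-\omega}|$, and
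$$\chi_t(\zeta)=\sum_\omega a_\omega e^{-n|\omega|^2/2}e^{\mathrm i\omega\cdot(\zeta-t)}.$$
Parseval's identity in $t$ gives
$$\mathbb E_t|\chi_t(x+\mathrm iy)|^2=\sum_\omega|a_\omega|^2e^{-n|\omega|^2}\cosh(2\omega\cdot y).$$
Since $\cosh s\le e^{s^2/2}$, this is at most $\theta$ when $|y|^2\le n/2$. By (9), it is at most $e^{|y|^2/4}$ for all $y$.

Next, $|K_{x_i}(x+\mathrm iy)|=e^{|y|^2/2}K_{x_i}(x)$, so (2) gives
$$\int|u(x+\mathrm iy)|^2dx\le\pi^{d/2}e^{|y|^2}\sum_{i,j}|\beta_i\beta_j|e^{-|x_i-x_j|^2/4}=O(e^{|y|^2}S^2).$$
Splitting (5) at $|y|^2=n/2$, we obtain
$$\mathbb E\|\chi_tu\|^2\le\theta\|u\|^2+O(S^2)\int_{|y|^2>n/2}e^{-3|y|^2/4}dy\le\theta\|u\|^2+\eta S^2.$$
Also $\mathbb E\chi_t(x)=\theta$ for every $x$. As $f$ is a finite kernel expansion, this implies $\mathbb E\langle f,\chi_tu\rangle=\theta\langle f,u\rangle$. Therefore
$$\mathbb E\|f+\chi_tu\|^2\le\|f\|^2+2\theta\langle f,u\rangle+\theta\|u\|^2+\eta S^2,$$
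which is the claim. ∎

**Proof of Lemma 3.** With $u$ as above, write $\chi_tu=\sum_zg_z$, where $g_z$ collects the terms $\beta_i\chi_tK_{x_i}$ from cell $z$. For such a sample put $\xi=x_i-z$. The function $F$ associated with $\chi_tK_{x_i}$ is
$$\chi_t(z+\zeta)\,e^{\zeta\cdot\xi-|\xi|^2/2}.$$
By (6), (9) and $n\ge4$, we have $\|\chi_tK_{x_i}\|_z=O(1)$. Choose $A_0$ so that $\|g_z\|_z\le A_0w_z$. Then (8) gives $\|\chi_tu\|^2=O(S^2)$.

Suppose $z$ is free for the shift $\lfloor t\rfloor$. Obtain $v_z$ from $g_z$ by deleting the terms with $|k|>n$ and rounding the other coefficients toward zero, to multiples of $2^{-n}w_z$. Deletion changes the function by at most $2^{-n/2}A_0w_z$ in norm. Rounding changes it by at most $(n+1)^{d/2}2^{-n}w_z$.

If $z$ is not free, put $v_z=0$. Each sample in that cell has $\operatorname{dep}_t(x_i)\le n+1$. By (5) and (9),
$$\|\chi_tK_{x_i}\|^2=O\big(\mathbb E\chi_t(x_i+G/\sqrt2)\big)=O\big(\Pr[\sqrt{n+1/2}\,|G^{(1)}|\ge n-1]\big)\le\eta.$$

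In both cases the remainder $r_z=g_z-v_z$ satisfies $\|r_z\|\le\eta w_z$ and $\|r_z\|_z\le A_0w_z$. The geometric mean of Cauchy–Schwarz and (8) gives
$$|\langle r_z,r_{z'}\rangle|\le\eta\,w_zw_{z'}e^{-|z-z'|^2/16}.$$
Summing over $z,z'$ proves the lemma. ∎

**Proof of Theorem 1.** The first inequality is immediate. For the second, let $f^*\in\mathcal Z$ attain $\mathrm{OPT}_b$. Put $u=f^*-f$, $h=f+b$ and $h^*=f^*+b$.

For each $x$, the event $\operatorname{dep}_t(x)<3n$ has probability at most $6dn/X\le\varepsilon/2$. In particular $1-\theta\le\varepsilon/2$.

The patched prediction $h(x_i)+\chi_t(x_i)u(x_i)$ lies between $h(x_i)$ and $h^*(x_i)$. Its loss is therefore always at most
$$\ell_i(h^*(x_i))+\ell_i(h(x_i))+\kappa_i.$$
If $\operatorname{dep}_t(x_i)\ge3n$, then $1-\chi_t(x_i)\le2de^{-n/2}$, so the loss is at most $\ell_i(h^*(x_i))+\eta|u(x_i)|$. Sum with the weights $c_i$, use (3), and add one half of the inequality in Lemma 2. This gives
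$$\mathbb E\,\mathcal P(f+\chi_tu,b)\le\mathrm{OPT}_b+\frac\varepsilon2(\mathcal P(f,b)+\Gamma)+\eta S^2.$$
Choose a shift that is no worse than the average, and apply Lemma 3 and (4). ∎

**Proof of Proposition 1.** Try all $X^d$ shifts. Let $R=\lceil\sqrt n\rceil$, and let $z(i)$ be the cell of $x_i$. Replace $\mathcal P(f+v,b)$ by
$$\frac12\|f\|^2+\sum_z\langle f,v_z\rangle+\frac12\sum_{|z-z'|_\infty\le R}\langle v_z,v_{z'}\rangle+\sum_ic_i\ell_i\Big(f(x_i)+b+\sum_{|z-z(i)|_\infty\le R}v_z(x_i)\Big).$$
By (7) and (8), this changes the value by at most $\eta S^2$, uniformly over block updates.

Each term now involves variables $v_z$ whose indices are within $\ell_\infty$-distance $2R$ of one another. The free points form cubes of side at most $X$, at mutual distance at least $2n>2R$. The minimization thus separates over the cubes, and at most $N$ cubes contain samples.

Order the points of one cube lexicographically. Each term involves variables in a window of $O(RX^{d-1})$ consecutive positions. Each variable takes $2^{O(n^{d+1})}$ values. Dynamic programming over the contents of the window finds the minimum using
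$$2^{O(RX^{d-1}n^{d+1})}\le\exp(O(\varepsilon^{1-d}n^{2d+1}))$$
states per position. All inner products and function values are explicit polynomials times Gaussians. Evaluating them and the losses to polynomially many digits adds an error of at most $\eta S^2$. ∎

**Proof of Theorem 2.** The projection can be computed by the Frank–Wolfe method. After $T$ steps its squared distance from the exact projection is $O(\operatorname{diam}(\mathcal Z)^2/T)$, also when the linear steps are solved approximately (Jaggi 2013). Thus $2^{O(n)}$ steps suffice. Each step only needs function values at the samples.

Let $P_j$ be the objective after $j$ rounds with bias $b$. Theorem 1, Proposition 1, Lemma 1 and (4) give
$$P_{j+1}\le\mathrm{OPT}_b+\frac\varepsilon2(P_j+\Gamma)+\eta\rho W.$$
Choose $A$ so that $n\ge4$ and $\eta\rho\le\tau/8$ here. Since $P_0\le(1+B)W$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$,
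$$P_j\le(1+\varepsilon)\mathrm{OPT}_b+\varepsilon\Gamma+\frac{\tau W}4+2^{-j}(1+B)W.$$
At termination the last term is at most $\tau W/4$. Some bias in the net satisfies $\mathrm{OPT}_b\le\mathrm{OPT}+\tau W/4$. The errors proportional to $\tau W$ total at most $7\tau W/8$, which leaves room for numerical error in the final comparison.

The running time follows from Proposition 1, because $1/\varepsilon\le1/\tau\le e^{O(n)}$. ∎

**Proof of Corollary 1.** For (2), use $\mathrm{OPT}\le W$ and $\Gamma\le W$, and set both tolerances to $\varepsilon/3$.

For (1), a constant classifier is optimal if only one label occurs. Otherwise take two samples with opposite labels. Either one has loss at least $\frac12$, or their predictions differ by at least one. The latter forces $\|f\|^2\ge\frac12$, since $\|K_x-K_{x'}\|^2\le2$. Hence $\mathrm{OPT}\ge\frac14\min\{1,C\}$. Apply Theorem 2 with accuracy $\varepsilon/2$ and $\tau=\varepsilon\min\{1,C\}/(8NC)$. ∎

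## Appendix B: Proofs for Section 5

Notation is local to each proof, and $h=f+b$. Instances may be assumed sufficiently large. We use three known facts.

**Fact 1.** Under ETH there is $\gamma\in(0,1)$ with the following property. Consider graphs with $m$ edges, maximum degree at most three and no isolated vertex. For every $\delta>0$, time $2^{O(m^{1-\delta})}$ suffices neither to find a cut within $\gamma m$ of the maximum, nor to find a vertex cover within a factor $1+\gamma$ of the minimum.

This combines sparsification (Impagliazzo, Paturi, and Zane 2001), the quasi-linear PCP theorem (Dinur 2007), and linear-size L-reductions (Papadimitriou and Yannakakis 1991; Alimonti and Kann 2000). Marx (2007) used this route to bound the running time of planar approximation schemes.

**Fact 2.** Such a graph can be drawn, in polynomial time, in a $d$-dimensional grid of side $O(m^{1/(d-1)})$, with edges represented by edge-disjoint grid paths. For $d\ge3$ the paths meet only at common endpoints, by the cube wiring theorem (de Berg et al. 2020). For $d=2$, two paths may also pass straight through a common node at right angles (Valiant 1981).

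**Fact 3.** Satisfiability is NP-hard for formulas with a planar incidence graph in which every clause has at most three literals, all positive or all negative (de Berg and Khosravi 2012).

Differentiating the reproducing identity shows that, for a unit vector $v$,
$$|\partial_v^jf(x)|\le\sqrt{(2j-1)!!}\,\|f\|.\tag{10}$$

### Proof of Theorem 3

We encode a cut problem by wires of unlabeled samples. The key observation is that fixing the prediction at one point decouples two perpendicular lines through that point exactly.

*Geometry.* Take a drawing from Fact 2. Let $a$ be a large constant integer, $\mu=e^{-a^2/2}$ and $M=\lceil\log m\rceil$. Scale the grid edges to length $2aM$.

Call the endpoints and midpoints of the used grid edges *stations*. Call the points of $a\mathbb Z^d$ on the drawing *sites*. The number $\nu$ of sites satisfies $m\le\nu=O(m^{d/(d-1)}\log m)$.

Declare every crossing to be a *pin*. On each path with an even number of crossings, also declare the midpoint of one grid edge to be a pin. Every path now has an odd number of pins. The remaining sites are *spins*. Finally, add $\nu^3$ *remote pins*, at distance at least $\nu$ from one another and from the drawing.

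Let $I$ be the set of spins and $Q$ the set of all pins. The kernel matrix $\mathbf K$ on $I\cup Q$ differs from the identity by $O(\mu)$ in maximum row sum. The same holds for its principal submatrices and their inverses.

*Samples.* Define $f_0=\sum_x\beta_xK_x$ and $b_0$ by requiring that $\sum_x\beta_x=0$, and that $f_0+b_0$ equal one on $Q$ and zero on $I$. Explicitly,
$$\beta=\mathbf K^{-1}\big((1-b_0)\mathbf 1-\mathbf 1_I\big),\qquad 1-b_0=\frac{\mathbf 1^T\mathbf K^{-1}\mathbf 1_I}{\mathbf 1^T\mathbf K^{-1}\mathbf 1}=O(\nu^{-2}).$$
Thus $\beta_x$ is $-1+O(\mu)$ at spins, $O(\mu)$ at pins of the drawing, and $O(\nu^{-2})$ at remote pins.

At each spin $x$, place a negative sample of weight $-\beta_x$ and an unlabeled sample of weight $c=\frac14$. At each pin, place a positive sample of weight $2w$ and a negative sample of weight $w$. Their combined loss has subdifferential $[-w,w]$ at prediction one. Take $w=1$ on the drawing, and a large constant times $\nu^{-2}$ at remote pins. Then $W=O(\nu)$ and $\rho=O(1)$.

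*The value of a labeling.* For $y\in\{\pm1\}^I$, let $F(y)$ be the optimum of the convex SVM with these tentative labels. Put
$$\mathbf K'=\mathbf K_{II}-\mathbf K_{IQ}\mathbf K_{QQ}^{-1}\mathbf K_{QI},\qquad v=\mathbf 1-\mathbf K_{IQ}\mathbf K_{QQ}^{-1}\mathbf 1,\qquad b_1=\frac{c\,v^Ty}{\mathbf 1^T\mathbf K_{QQ}^{-1}\mathbf 1}=O(\nu^{-2}).$$
Let $f_1$ have coefficients $cy$ on $I$ and $-\mathbf K_{QQ}^{-1}(c\mathbf K_{QI}y+b_1\mathbf 1)$ on $Q$. These coefficients sum to zero. The function $h_1=f_1+b_1$ vanishes on $Q$. On $I$ it equals $c\mathbf K'y+b_1v$, whose entries lie in $(-1,1)$.

Each pin coefficient of $f_0+f_1$ lies in $[-w,w]$. Each spin coefficient $\beta_x+cy_x$ is minus the slope of the loss there. All coefficients sum to zero. Hence $(f_0+f_1,b_0+b_1)$ satisfies the optimality conditions of this convex problem.

We have $\langle f_0,f_1\rangle=\sum_{x\in I}\beta_xh_1(x)$ and $\|f_1\|^2=c\sum_{x\in I}y_xh_1(x)$. Substituting in the objective gives, uniformly in $y$,
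$$F(y)=\text{const}-\frac c2\sum_{x\in I}y_xh_1(x)=\text{const}-\frac{c^2}2\,y^T\mathbf K'y+o(1).\tag{11}$$

*The couplings.* Distinct pins are at distance at least $aM$. Up to an error $m^{-\omega(1)}$, therefore,
$$\mathbf K'_{xx'}=K(x,x')-\sum_{q\in Q}K(x,q)K(q,x').$$
To the same accuracy, each off-diagonal entry equals a number $J_{xx'}$ defined as follows.

If $|x-x'|>aM/4$, put $J_{xx'}=0$. Otherwise let $q$ be a station nearest to the first of the two spins in a fixed order. Both spins lie on arms of the drawing at $q$, within distance $3aM/4$ of it. Pins other than $q$ contribute negligibly. If $q$ is not a pin, put $J_{xx'}=K(x,x')$. If it is, put
$$J_{xx'}=e^{-(|\xi|^2+|\xi'|^2)/2}\big(e^{\xi\cdot\xi'}-1\big),\qquad \xi=x-q,\quad\xi'=x'-q.$$
This is positive on a common arm, negative on opposite arms, and zero on perpendicular arms.

Call a pair *violated* if $J_{xx'}y_xy_{x'}<0$. Let $U(y)$ be the sum of $|J_{xx'}|$ over violated unordered pairs. By (11),
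$$F(y)=\text{const}+U(y)/8+o(1).$$

*Decoding.* The labels of the graph vertices define a cut. Let $t(y)$ be its number of uncut edges, and let $t^*$ be the minimum over all cuts.

Along a path, consecutive spins have positive coupling at least $\mu(1-\mu^4)$, unless a pin separates them. In that case their coupling is $-\mu^2(1-\mu^2)$. Each path has an odd number of pins, so each uncut edge contains a violated consecutive pair. Thus
$$U(y)\ge\mu^2(1-\mu^2)\,t(y).$$
Conversely, start from an optimal cut and extend its labels along the paths. Flip the label at every pin, except at one pin on each uncut edge. Only pairs straddling these exceptional pins are violated, so
$$\min_yU(y)\le t^*\Big(\sum_{j\ge1}\mu^{j^2}\Big)^2\le\mu^2(1+\mu^2)\,t^*.$$

Take $a$ large enough that also $\mu^2\le\gamma/4$. Given any classifier, its signs at the spins form a labeling with $F(y)\le\mathcal P(f,b)$. If its additive error is at most $\gamma\mu^2m/32$, then
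$$t(y)\le t^*+2\mu^2m+\gamma m/4+o(1)\le t^*+\gamma m.$$
This error equals $\varepsilon W$ with $1/\varepsilon=O(m^{1/(d-1)}\log m)$. The running time excluded in the theorem would therefore contradict Fact 1.

Finally, round the weights to multiples of $\nu^{-4}$. Every objective value changes by a factor $1+O(\nu^{-2})$, so the relevant values change by $o(1)$. Repeating samples then gives a polynomial-size instance with $C_1=C_2=\nu^{-4}$. ∎

### Proof of Theorem 4

We reduce from vertex cover in Fact 1. The samples will lie in a tiny ball, where polynomials of degree $k$ are affordable and those of degree $k+1$ are not. Put
$$D=\lfloor d/10\rfloor-1\ge3,\qquad q=\lceil(2m)^{1/D}\rceil,\qquad l=D(q-1),\qquad k=2l+1.$$

*Geometry.* Greedily color the vertices with ten colors so that vertices within graph distance two have different colors. Give the vertices distinct addresses $\iota(u)\in\{1,\dots,q\}^D$. For each color $c$, reserve a block of coordinates $(s_c,\xi_c)\in\mathbb R\times\mathbb R^D$. Let $p_u$ equal $(1,\iota(u))$ in the block of its color $c(u)$, and zero elsewhere. Represent an edge $uv$ by the segment $(1-t)p_u+tp_v$.

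In the coordinates of block $c(u)$, define
$$\Lambda_u=\prod_{j=1}^D\ \prod_{a\in\{1,\dots,q\}\setminus\{\iota(u)^{(j)}\}}\frac{\xi^{(j)}-as}{\iota(u)^{(j)}-a}.$$
It equals $(1-t)^l$ on every segment leaving $p_u$, and vanishes on all other segments. For $l<j<k$, the polynomial
$$\Lambda_u\,s_{c(u)}^{\,j-l}\,s_{c(v)}^{\,k-j}$$
equals $(1-t)^jt^{k-j}$ on the segment $uv$. It vanishes on all other segments, because the neighbors of $u$ have distinct colors. Exchanging $u$ and $v$ handles $0<j\le l$. The polynomial $\Lambda_us_{c(u)}^{k-l}$ supplies $(1-t)^k$ on all segments leaving $p_u$.

Consequently, any polynomials of degree at most $k$ on the segments that agree at the vertices extend to one polynomial of degree at most $k$ on $\mathbb R^d$.

*Samples.* Place a positive sample at each $p_u$. On each segment, place a sample with label $(-1)^j$ at $t=j/(k+1)$, for $j=1,\dots,k$. Then multiply all positions by a small number $r$, to be fixed below.

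*Completeness.* Values $v_0,\dots,v_{k+1}$ at equally spaced points come from a polynomial of degree at most $k$ exactly when
$$\sum_{j=0}^{k+1}(-1)^j\binom{k+1}jv_j=0.\tag{12}$$
Take a minimum vertex cover, of size $\sigma\in[m/3,m]$. Assign the value $-2^{k+1}$ to its vertices and $1$ to the others. On each edge put
$$v_j=(-1)^j\,\frac{-(v_0+v_{k+1})}{2^{k+1}-2},\qquad 1\le j\le k.$$
The fraction lies in $[1,4]$. Equation (12) holds because $k+1$ is even.

The extension above gives a polynomial $\Pi$ with these values. By Lagrange interpolation, the absolute values of its coefficients sum to $k^{O(k)}$. For small $r$, the function
$$f(x)=2\,\Pi(x/r)\,e^{-|x|^2/2},$$
with $b=0$, has zero loss except at the cover vertices. The basis $e_{0,\cdot}$ shows that $\|f\|^2\le T$, where $T=\lceil k^{Ak}r^{-2k}\rceil$ for a constant $A$ independent of $r$.

Repeat each vertex sample $T$ times and each edge sample $8mT$ times. With $C=1$, we have $\mathrm{OPT}\le(\sigma+1)T\le2mT$.

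*Soundness.* Suppose $\mathcal P(f,b)\le4mT$. Then each edge sample has margin at least $\frac12$, and $\|f\|\le k^{O(k)}r^{-k}$.

If $h$ were positive at both ends of an edge, the left side of (12), evaluated on the values of $h$, would be at least one. That sum is a finite difference of order $k+1$ with step length $O(r)$. By (10), its absolute value is at most
$$k^{O(k)}r^{k+1}\|f\|\le k^{O(k)}r.$$
This is less than one when $r=k^{-A'k}$ for a large integer constant $A'$. Hence the vertices with $h\le0$ form a cover. Each contributes $T$ to the objective.

A $(1+\gamma/2)$-optimal classifier thus gives a cover of size at most $(1+\gamma/2)(\sigma+1)\le(1+\gamma)\sigma$. The instance satisfies
$$\log N=O(k^2\log k)=O(m^{2/D}\log m).$$
Since $D\ge3$ and $d/20-1<D/2$, both the reduction and the supposed algorithm take time $2^{m^{1-\Omega(1)}}$. This contradicts Fact 1, with $\varepsilon_0=\gamma/2$. ∎

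### Proof of Theorem 5

Take a formula of size $m$ from Fact 3, and repeat literals so that each clause has exactly three. Put $r=m^{-A}$ for a large integer constant $A$. The exponents hidden in $m^{O(1)}$ below do not depend on $A$.

*Construction.* Draw the incidence graph without crossings, using polygonal curves of total length $m^{O(1)}$. The curves leaving a variable form its *wire*. By rerouting near the clause points and scaling, arrange the following.

- Clause points are at distance at least $30m$ from one another.
- Within distance $11m$ of a clause point $q$, the drawing consists of three rays $q+tv_j$, where $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(-1,-1)$.
- Outside the discs of radius $10m$ about the clause points, the $m$-neighborhoods of different wires are disjoint.

Remove the part $0\le t<r$ from each ray. Place unlabeled samples along the wires at spacing at most $r^2$, including their branch points and endpoints. At each clause point place a labeled sample, whose label $\sigma_q$ is the common sign of its literals. Repeat every sample $r^{-4}$ times. Then $N\le m^{O(1)}r^{-6}$.

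*Completeness.* Take a satisfying assignment with values $\pm1$. At a clause $q$, let $y_1,y_2,y_3$ be the values of its variables. If they agree, they equal $\sigma_q$, and we put $L_q=2\sigma_q$.

Otherwise, since $v_1+v_2+v_3=0$, there is a vector $p$ with $|p|\le\sqrt5$ and $y_j\,p\cdot v_j\ge1$ for all $j$. Put
$$L_q(x)=2\sigma_q+\frac4r\,p\cdot(x-q).$$
In both cases $\sigma_qL_q(q)=2$, and $y_jL_q\ge2$ on ray $j$ for $t\ge r$. The last inequality also holds within distance $m$ of the part $t\ge4m$ of that ray.

Define $g=L_q$ on the disc of radius $10m$ about each $q$. Outside these discs, let $g$ be twice the value of a variable on the $m$-neighborhood of its wire, and zero elsewhere. Let
$$f=\frac1{2\pi}\int g(x)K_x\,dx,$$
which is the Gaussian average of $g$. Then $\|f\|\le\|g\|_{L^1}\le m^{O(1)}/r$.

On the ball of radius $m$ about any sample, either $g$ is affine with signed value at least two at the center, or its signed value is at least two throughout. The Gaussian mass outside the ball is $e^{-m^2/2}$, while $\sup|g|=O(m/r)$. So with $b=0$ all samples have margin at least one, and
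$$\mathrm{OPT}\le m^{O(1)}r^{-2}.$$

*Soundness.* Suppose $\mathcal P(f,b)\le c\,r^{-4}$ for a small absolute constant $c$. Then every sample has loss at most $\frac12$, and $\|f\|\le\sqrt{2c}\,r^{-2}$.

By (10), the predictions at consecutive samples on a wire differ by less than one. Each has absolute value at least $\frac12$, so all samples on a wire have the same sign. These signs define an assignment.

If this assignment violated the clause at $q$, then
$$\Big|\sum_{j=1}^3h(q+rv_j)-3h(q)\Big|\ge3.$$
The constant and linear Taylor terms cancel in this expression. By (10), it is $O(r^2\|f\|)=O(\sqrt c)$, a contradiction. Unsatisfiable formulas therefore have $\mathrm{OPT}>c\,r^{-4}$.

The ratio between the two cases is at least $r^{-2}/m^{O(1)}$. For $A$ large in terms of $\delta$, this exceeds $N^{1/3-\delta}$. ∎
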